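# Learning One Distribution for Many Function Families with Unknown Drift

Claude

*Autonomous unpublished manuscript*

## Abstract

Under an unknown distribution drift, the algorithm of Mazzetto and Upfal estimates the expectations of a family of functions with the guarantee of the best window of recent samples. Different families need different windows, so their estimates can contradict each other. We ask whether one probability distribution can have this guarantee for $k$ families at once. We measure the price by the $L^p$ average, over $T$ steps, of the ratio between a family's error and its own guarantee. For $p\le 2$, we give an algorithm with constant price for any number of families. For two families, we give an algorithm with constant ratio at every step. For fixed $k\ge3$ and $2<p\le\infty$, the optimal price is $T^{1/4-1/(2p)}$, up to a factor $O(\sqrt{\log T})$. The lower bound already holds for the distribution functions of two counts and of their sum. When the drift is known, the price is at most 2 in every case.

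## 1 Introduction

With i.i.d. data, the empirical distribution is accurate for every family of functions of bounded complexity. Its estimates are also consistent with each other, because they all come from one probability distribution. Many applications need this consistency. Examples are a joint forecast for two stores and their total, a simulator, or a data set released to several analysts. In such applications the data often drift, and different aspects of the data drift at different speeds.

For one family of functions, learning with drift is well understood. One averages over a window of recent samples, whose length balances the statistical error against the drift error (Helmbold and Long, 1994; Long, 1999; Mohri and Muñoz Medina, 2012). Mazzetto and Upfal (2023) showed how to choose this window from the data, with no information on the drift. Their window depends on the family. If their algorithm is run separately for $k$ families, there may be no distribution that agrees with all the estimates. If it is run on the union, a stationary family inherits the short window of a fast one.

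This raises a question that, to our knowledge, has not been studied.

> *Under an unknown drift, is there one distribution that is as accurate for each family as an estimate built for that family alone?*

The answer depends on the number of families and on how the errors are averaged over time. Divide the error for a family by its individual guarantee, and take the $L^p$ average of this ratio over the $T$ steps. We prove that the best achievable value is as follows.

| | $1\le p\le2$ | $2<p<\infty$ | $p=\infty$ |
|---|---|---|---|
| $k\le 2$ | $O(1)$ | $O(1)$ | $O(1)$ |
| fixed $k\ge3$ | $O(1)$ | $\tilde\Theta(T^{1/4-1/(2p)})$ | $\tilde\Theta(T^{1/4})$ |

The constant for $p\le2$ does not depend on $k$. Thus, one sequence of distributions can serve any number of families, each at its own rate, on 99% of the steps. With three families, no algorithm can do so on all the steps. In the worst case, a fixed window of length $\sqrt T$ is then essentially as good as any adaptive method. We apply the positive result to binary classification and to linear regression.

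## 2 Preliminary

Let $\mathcal Z$ be a countable set. Countability removes all questions of measurability, and no bound depends on the size of $\mathcal Z$. We observe independent random variables $Z_t\sim P_t$ for $t=1,\dots,T$, where $P_1,\dots,P_T$ are arbitrary distributions on $\mathcal Z$. For $r\le t$, let $P_t^r$ be the average of $P_{t-r+1},\dots,P_t$, and let $\mathbb P_t^r$ be the empirical distribution of $Z_{t-r+1},\dots,Z_t$.

We are given families $\mathcal F_1,\dots,\mathcal F_k$ of functions from $\mathcal Z$ to $[0,1]$. We write $P(f)$ for the expectation of $f$ under $P$. Each family defines a discrepancy
$$\|P-Q\|_i\doteq\sup_{f\in\mathcal F_i}|P(f)-Q(f)|\le1 .$$
An *estimator* outputs at each step $t$ a probability distribution $\hat P_t$ on $\mathcal Z$. It may use $Z_1,\dots,Z_t$ and internal randomness.

### 2.1 Statistical Error

We need each family to be learnable when there is no drift.

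**Assumption 1** (Uniform Convergence). *There are known constants $C_i\ge1$ such that $\mathbb E\|P_t^r-\mathbb P_t^r\|_i\le C_i/\sqrt r$ for every sequence of distributions and all $r\le t$.*

A binary family of VC dimension $\nu\ge1$ satisfies this with $C_i=O(\sqrt\nu)$. By McDiarmid's inequality, for fixed $i,t,r$, with probability at least $1-\gamma$,
$$\|P_t^r-\mathbb P_t^r\|_i\le \frac{C_i}{\sqrt r}+\sqrt{\frac{\ln(1/\gamma)}{2r}} .\tag{1}$$
Fix $\delta\in(0,1)$, and set $\ell\doteq\ln(3kT/\delta)$ and $\sigma_i\doteq C_i+\sqrt\ell$. Let $\mathcal E$ be the event that
$$\|P_t^r-\mathbb P_t^r\|_i\le\sigma_i/\sqrt r\qquad\text{for all } i\le k \text{ and } r\le t\le T .$$
By (1) with $\gamma=e^{-2\ell}$ and a union bound, $\Pr(\mathcal E)\ge1-\delta/9$.

### 2.2 Quantifying the Price of a Single Distribution

The drift of family $i$ over a window is $\Delta_i(t,r)\doteq\max_{0\le s<r}\|P_t-P_{t-s}\|_i$. It bounds $\|P_t-P_t^r\|_i$. Hence, on $\mathcal E$, the best window for family $i$ guarantees the error
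$$B_i(t)\doteq\min_{r\le t}\left[\frac{\sigma_i}{\sqrt r}+\Delta_i(t,r)\right].\tag{2}$$
Theorem 1 of Mazzetto and Upfal (2023), with a union bound over $i$ and $t$, attains error $O(B_i(t))$ with a separate window for each family. They also show that, for binary classification, this bound is minimax up to its logarithmic term. We use it as the benchmark, and define
$$R_i(t)\doteq\frac{\|\hat P_t-P_t\|_i}{B_i(t)},\qquad \rho_p\doteq\max_{i\le k}\Big(\frac1T\sum_{t=1}^TR_i(t)^p\Big)^{1/p},\qquad\rho_\infty\doteq\max_{i,t}R_i(t).$$

The problem is easy if the values $\Delta_i(t,r)$ are known. Let $r_i$ attain (2), and output any $Q$ with $\|Q-\mathbb P_t^{r_i}\|_i\le B_i(t)$ for all $i$. On $\mathcal E$, the distribution $P_t$ satisfies these constraints, so $\rho_\infty\le2$. When the drift is unknown, we do not have the radii $B_i(t)$, and we cannot tell which constraints can be relaxed.

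## 3 Main Result

Our main theorem holds for any number of families.

**Theorem 1.** *Let Assumption 1 hold. With probability at least $1-\delta$:*

*(a) Algorithm 2 satisfies $\rho_2\le200$.*

*(b) Algorithm 2 with the safeguard of Section 4 satisfies $\rho_p=O\big(k^{1/p}\,T^{1/4-1/(2p)}\big)$ for all $p\in[2,\infty]$.*

By part (a) and Markov's inequality, family $i$ has error larger than $\Lambda B_i(t)$ on at most $O(T/\Lambda^2)$ steps, however the other families drift. With two families, no steps need to be excluded.

**Theorem 2.** *Let Assumption 1 hold, and let $k=2$. With probability at least $1-\delta$, the output of Algorithm 1 satisfies, for both $i=1,2$,*
$$\|\hat P_T-P_T\|_i\le8\min_{r\le T}\left[\frac{C_i}{\sqrt r}+\Delta_i(T,r)+\sqrt{\frac{\ln(2\log_2(2r)/\delta)}{r}}\right].$$
*If it is run at every step with radii $\sigma_i/\sqrt r$, then $\rho_\infty\le8$ with probability at least $1-\delta$.*

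This is the bound of Mazzetto and Upfal, including its iterated logarithm, for two families at once. Appendix B shows that no window, and no reweighting of the sample, can attain it.

We next show that three families are harder. The *threshold family* of a statistic $V:\mathcal Z\to\mathbb N=\{0,1,\dots\}$ is $\{\mathbf 1\{V\le u\}:u\in\mathbb N\}$. Its discrepancy is the Kolmogorov distance between the laws of $V$. Symmetrization and Doob's inequality give Assumption 1 with $C_i=4$.

**Theorem 3.** *Let $L,n$ be positive integers with $4Ln\le T$, and let (2) be defined with any common value $\sigma_i=\sigma>0$. There are $k=2^L+1$ threshold families on $\mathcal Z=\mathbb N^2$ with the following property. For every estimator there is a sequence $P_1,\dots,P_T$ such that, with probability at least $1/7$, some family $i$ satisfies*
$$R_i(t)\ge\frac1{160\,\sigma}\min\left\{\sqrt n,\sqrt{T/n}\right\}\tag{3}$$
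*on at least $Ln/16$ steps. There is also a sequence such that, with probability at least $1/4$, some family satisfies (3) at $t=T$. For $L=1$, the three statistics are $x$, $y$ and $x+y$.*

The obstruction is simple to describe. Suppose that $y$ moved from zero to a small positive value $n$ steps ago. This change is easy to detect, and it forces a shift in the law of $x$ or of $x+y$. The shift can be of order $1/\sqrt n$, which is too small to tell which law moved. A distribution that reports the new $y$ must shift at least one of the two laws. If it shifts the wrong one, it spoils an estimate that should have accuracy $1/\sqrt T$.

Define the *price* for $(k,p)$ as the infimum of all $\rho$ with the following property. For any $k$ families satisfying Assumption 1, some estimator has $\Pr(\rho_p\le\rho)\ge1-\delta$ for every sequence of distributions.

**Corollary 4.** *Fix $\delta<1/7$. If $k\le2$ or $1\le p\le2$, the price is at most $200$. For fixed $k\ge3$ and $2<p\le\infty$, it is $O(T^{1/4-1/(2p)})$ and $\Omega(T^{1/4-1/(2p)}/\sqrt{\log T})$.*

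*Proof.* Since $\rho_p$ is non-decreasing in $p$, the upper bounds follow from Theorems 1 and 2. For the lower bound, let $T\ge16$ and use Theorem 3 with $L=1$ and $n=\lfloor\sqrt T\rfloor$, repeating a family if $k>3$. With probability at least $1/7$, we get $\rho_p\ge(n/(16T))^{1/p}\sqrt n/(160\sigma)$. ∎

Theorem 3 shows that two more features of Theorem 1(a) are necessary.

- Take $L=1$ and $n=\lfloor T/\Lambda^2\rfloor$, with $2\le\Lambda\le T^{1/4}$. The ratio is then $\Omega(\Lambda/\sigma)$ on $\Omega(T/\Lambda^2)$ steps. So our bound on the number of bad steps is optimal up to a logarithm.
- Take $L\le\sqrt T/4$ and $n=\lfloor T/(4L)\rfloor$. Then $\rho_1=\Omega(\sqrt{\log k}/\sigma)$. So the term $\sqrt{\log k}$ in $\sigma_i$ cannot be removed.

## 4 Algorithm

We first describe the algorithm for two families, and then use it as a subroutine for the general case. The propositions of this section are proven in Appendix A.

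**Two families.** The data restrict each window average $P_t^r$ to a confidence region. Each family picks the sequence of averages in these regions under which its own guarantee would be best. The family with the longer window tolerates every average in its sequence up to that window. One of these averages is in the confidence region of the shorter window, so the other family tolerates it too.

Formally, let $S_1,S_2$ be positive functions such that $\sqrt r\,S_i(r)$ is non-decreasing. We call them *radii*. Let $D=\{1,2,4,\dots\}\cap[1,t]$. A *scenario* is a tuple of distributions $\mathbf Q=(Q^r)_{r\in D}$ such that $\|Q^r-\mathbb P_t^r\|_i\le S_i(r)$ for all $r\in D$ and both $i=1,2$. The empirical distributions always form a scenario. The cost for family $i$ of a scenario and a window $r\in D$ is
$$b_i(\mathbf Q,r)\doteq S_i(r)+\max_{s\in D,\ s\le r}\|Q^s-Q^1\|_i .$$

> **Algorithm 1: One Distribution for Two Families**
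>
> 1. For $i=1,2$, choose a scenario $\mathbf Q_i$ and a window $r_i\in D$ whose cost $b_i(\mathbf Q_i,r_i)$ is at most $1.1$ times the infimum.
> 2. If $r_1\le r_2$, return $Q_2^{r_1}$. Otherwise, return $Q_1^{r_2}$.

**Proposition 5.** *If $(P_t^r)_{r\in D}$ is a scenario, then the output $\hat P_t$ of Algorithm 1 satisfies, for $i=1,2$,*
$$\|\hat P_t-P_t\|_i\le8\min_{r\le t}\,[S_i(r)+\Delta_i(t,r)] .$$

*Proof of Theorem 2.* Use the radii $S_i(r)=\big(C_i+\sqrt{\ln(2\log_2(2r)/\delta)}\big)/\sqrt r$. Apply (1) to $r=2^j$ with $\gamma=(\delta/(2j+2))^2$. Summed over $j\ge0$ and both families, the failure probability is at most $\delta^2\pi^2/12\le\delta$. Outside this event the true averages form a scenario, and Proposition 5 gives the first claim. With radii $\sigma_i/\sqrt r$, they form a scenario at every step on $\mathcal E$, which gives the second claim. ∎

**Any number of families.** By Theorem 3, we will sometimes move the estimate of the wrong family. However, a conflict between the individual estimates is informative. If no distribution is close to all of them, then duality provides bets against them that every possible observation wins in total. A family with an accurate estimate cannot keep losing these bets. We use their outcomes to decide which families to favor.

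Let $\tilde P_{i,t}$ be the *individual forecast* of family $i$. It is the output of Algorithm 1 on $Z_1,\dots,Z_{t-1}$, with both families equal to $\mathcal F_i$ and radii $\sigma_i/\sqrt r$. The forecast $\tilde P_{i,1}$ is arbitrary.

A *bet* for family $i$ is a pair $(a,\varphi)$, with $a\in[0,1]$ and $\varphi:\mathcal Z\to[-1,1]$, such that
$$|P(\varphi)-Q(\varphi)|\le a\|P-Q\|_i\qquad\text{for all distributions }P,Q .$$

**Proposition 6.** *Let $\tilde P_1,\dots,\tilde P_k$ be distributions, and let $\lambda_1,\dots,\lambda_k\ge0$. Let $\hat P$ minimize $\sum_i\lambda_i\|Q-\tilde P_i\|_i^2$ over all distributions $Q$, up to an additive error of 1. There are bets $(a_i,\varphi_i)$ such that the functions*
$$g_i(z)\doteq\|\hat P-\tilde P_i\|_i^2+a_i^2-2\big(\varphi_i(z)-\tilde P_i(\varphi_i)\big)$$
*satisfy $\sum_i\lambda_ig_i(z)\le1$ for every $z\in\mathcal Z$.*

The value $g_i(z)$ is large when we moved far from forecast $i$ and the observation $z$ does not justify the move. In that case, the algorithm raises the weight of family $i$.

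> **Algorithm 2: One Distribution for $k$ Families**
>
> Set $\lambda_{i,1}=1$ for all $i$. For $t=1,\dots,T$:
>
> 1. Compute the individual forecasts $\tilde P_{1,t},\dots,\tilde P_{k,t}$.
> 2. Output a distribution $\hat P_t$ that minimizes $\sum_i\lambda_{i,t}\|Q-\tilde P_{i,t}\|_i^2$ up to an additive error of 1.
> 3. Choose bets as in Proposition 6, and let $g_{i,t}$ be the resulting functions.
> 4. Observe $Z_t$, and set $\lambda_{i,t+1}=1+\lambda_{i,t}\big(1+g_{i,t}(Z_t)/72\big)$.

We denote the error of a forecast, and its distance from our output, by
$$e_{i,t}\doteq\|\tilde P_{i,t}-P_t\|_i,\qquad d_{i,t}\doteq\|\hat P_t-\tilde P_{i,t}\|_i .$$
The next proposition compares them on every interval. It holds for any forecasts that depend only on past observations.

**Proposition 7.** *With probability at least $1-\delta/3$, for all $i\le k$ and $1\le u\le t\le T$,*
$$\sum_{s=u}^td_{i,s}^2\le4\sum_{s=u}^te_{i,s}^2+432\,\ell .$$

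This is not yet a bound on the ratios, because $B_i(t)$ can vary over time by a factor $\sqrt T$. To compare each step with its own benchmark, we measure how far back we can look before the distances add up to a fixed budget. Let $A\doteq15000$ and
$$m_i(t)\doteq\Big|\Big\{1\le u\le t:\ \sum_{s=u}^td_{i,s}^2\le A\sigma_i^2\Big\}\Big| .$$

**Proposition 8.** *Assume that $\mathcal E$ and the event of Proposition 7 hold. Then, for all $i$ and $t$,*
$$e_{i,t}\le17B_i(t)\qquad\text{and}\qquad m_i(t)\ge\frac{\sigma_i^2}{2B_i(t)^2}.$$

Both $d_{i,t}$ and $m_i(t)$ are determined by the data. We say that step $t$ is *flagged* if $d_{i,t}^2\,m_i(t)>\sigma_i^2\sqrt T$ for some $i$. On flagged steps, the *safeguard* reports $\mathbb P_t^{n}$ in place of $\hat P_t$, where $n=\min\{t,\lceil\sqrt T\rceil\}$. It does not alter the run of Algorithm 2 or the values $d_{i,t}$.

*Proof of Theorem 1.* We assume that the events of Proposition 8 hold, which has probability at least $1-\delta$. Exchanging the order of summation gives
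$$\sum_{t=1}^Td_{i,t}^2\,m_i(t)=\sum_{u=1}^T\sum_{t=u}^Td_{i,t}^2\,\mathbf 1\Big\{\sum_{s=u}^td_{i,s}^2\le A\sigma_i^2\Big\}\le A\sigma_i^2T ,\tag{4}$$
because each inner sum stops before it exceeds $A\sigma_i^2$. By the triangle inequality and Proposition 8,
$$R_i(t)\le\frac{e_{i,t}+d_{i,t}}{B_i(t)}\le17+\frac{d_{i,t}\sqrt{2m_i(t)}}{\sigma_i}.\tag{5}$$
Minkowski's inequality and (4) give $\rho_2\le17+\sqrt{2A}<200$. This proves (a).

We now add the safeguard. On a step that is not flagged, (5) gives $R_i(t)\le17+\sqrt2\,T^{1/4}$. Consider a flagged step, and let $r$ attain (2) for family $i$. There are two cases.

- If $r\ge n$, then $\|\mathbb P_t^n-P_t\|_i\le\sigma_i/\sqrt n+\Delta_i(t,r)\le\sqrt{r/n}\,B_i(t)$, and $r/n\le\sqrt T$.
- If $r<n$, then $r<\sqrt T$. So $B_i(t)\ge T^{-1/4}$, while the error is at most 1.

In both cases $R_i(t)\le T^{1/4}$. Hence $\rho_\infty\le19\,T^{1/4}$. By (4), at most $kA\sqrt T$ steps are flagged, so $\rho_2^2\le200^2+kA$. Part (b) follows from $\rho_p^p\le\rho_2^2\,\rho_\infty^{p-2}$. ∎

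## 5 Binary Classification from One Synthetic Data Set

Let $\mathcal Z=\mathcal X\times\{0,1\}$, and consider $k$ analysts. Analyst $i$ studies a group $G_i\subseteq\mathcal X$ with a hypothesis class $\mathcal H_i$ of VC dimension $\nu_i\ge1$. The groups may overlap. Define
$$L_{i,h}(x,y)=\mathbf 1\{x\in G_i,\ h(x)\ne y\},\qquad\mathcal F_i=\{L_{i,h}:h\in\mathcal H_i\}.$$
Assumption 1 holds with $C_i=O(\sqrt{\nu_i})$.

At step $t$, a curator publishes $T$ independent draws from the output $\hat P_t$ of Algorithm 2. Each analyst computes an ordinary empirical risk minimizer $\hat h_{i,t}$ on this common data set.

**Theorem 9.** *With probability at least $1-\delta$, every analyst $i$ satisfies*
$$\frac1T\sum_{t=1}^T\left(\frac{P_t(L_{i,\hat h_{i,t}})-\inf_{h\in\mathcal H_i}P_t(L_{i,h})}{B_i(t)}\right)^2\le402^2 .$$

The analysts do not need to know that the data drift. On most steps, each of them obtains the guarantee of an adaptive window chosen for their own task, up to a constant factor.

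## 6 Linear Regression with Squared Loss

Our method can also treat every predictor in a class as its own family. Let $\mathcal Z$ be the set of rational points $(x,y)\in\mathbb R^\nu\times[-1,1]$ with $\|x\|_2\le1$. For $w$ in the Euclidean unit ball, let $L_w(x,y)=(y-\langle w,x\rangle)^2/4$.

Choose a $(1/T)$-net of the ball with $k\le(3T)^\nu$ points, and use one family $\{L_w\}$ for each point. We can take $C_i=1$, so the common value of the $\sigma_i$ is $\sigma=O(\sqrt{\nu\log(3T/\delta)})$. For every $w$ in the ball, define
$$B_w(t)=\min_{r\le t}\left[\frac{\sigma}{\sqrt r}+\max_{0\le s<r}|P_t(L_w)-P_{t-s}(L_w)|\right].$$

**Theorem 10.** *With probability at least $1-\delta$, Algorithm 2 satisfies, for all $w$ in the unit ball,*
$$\frac1T\sum_{t=1}^T\left(\frac{\hat P_t(L_w)-P_t(L_w)}{B_w(t)}\right)^2\le401^2 .$$

The regression bound of Mazzetto and Upfal (2023) does not depend on the dimension, but it charges every predictor the largest drift in the class. Estimating each risk separately avoids this charge (Han et al., 2024; Baby et al., 2025), but the estimates need not form a convex function of $w$. In Theorem 10, each predictor pays only for the drift of its own risk, and $w\mapsto\hat P_t(L_w)$ is an ordinary least-squares objective.

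## 7 Related Work

The closest work is that of Mazzetto and Upfal (2023), whose model and benchmark we use. Comparing estimates across nested windows goes back to Lepski (1991). Later adaptive methods address discrete distributions (Mazzetto, 2024), model assessment and selection (Han et al., 2024), general losses (Huang and Wang, 2025), and trends that are sparse in a wavelet basis (Baby et al., 2025). These results concern one error criterion, or they produce a separate estimate for each function.

For stationary data, Bickel and Ritov (2003) ask when one estimator is efficient for many functionals, and Cai et al. (2007) prove a logarithmic trade-off between global and pointwise risks. Consistency between forecasts is the subject of forecast reconciliation (van Erven and Cugliari, 2015; Panagiotelis et al., 2023). There, a suitable projection does not increase an aggregate squared loss. We require a separate guarantee for each family.

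Algorithm 2 borrows several ideas. Choosing a forecast so that a weighted sum of regrets cannot grow is the principle of Blackwell (1956) and of defensive forecasting. It also underlies online multi-objective learning (Lee et al., 2022; Kaur et al., 2026). The nearest antecedent of Proposition 7 is due to Chernov and Vovk (2009). They obtain regret $O(\log k)$ against $k$ experts, each with its own mixable proper loss. Our discrepancies from $P_t$ are not observed losses, so we construct a loss at each step by duality. Bousquet et al. (2019) use a related duality for hypothesis selection. The weight update has the form of the Shiryaev–Roberts statistic (Shiryaev, 1963; Roberts, 1966). Our lower bound combines Le Cam's two-point method (see Tsybakov, 2009) with the binary search adversary for thresholds (Littlestone, 1988).

## 8 Conclusion, Limitations and Future Directions

We determined the price of describing drifting data by one distribution. It is constant for two families at every step, and constant in mean square for any number of families. With three or more families, every higher moment has a polynomial price. This price is due entirely to not knowing the drift.

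Our results are statistical. Both algorithms solve convex problems over distributions, and we do not claim that these are tractable for general families. For $p>2$, the bounds differ by a factor $O(\sqrt{\log T})$, and we have not determined the dependence on $k$ when $2<p<\infty$. It would also be useful to characterize the collections of families that admit a constant ratio at every step.

## Appendix A: Deferred Proofs

*Proof of Proposition 5.* Let $\beta_i=\min_{r\in D}[S_i(r)+\Delta_i(t,r)]$, and let $r_i^*$ attain this minimum. Rounding a window down to a power of two does not increase $\Delta_i$, and it increases $S_i$ by a factor of at most $\sqrt2$. Hence
$$\beta_i\le\sqrt2\min_{r\le t}\,[S_i(r)+\Delta_i(t,r)].$$
The true averages form a scenario with $P_t^1=P_t$, and its cost at $r_i^*$ is at most $\beta_i$. Therefore $b_i\doteq b_i(\mathbf Q_i,r_i)\le1.1\beta_i$.

Let $s=\min\{r_i,r_i^*\}$. Both $Q_i^s$ and $P_t^s$ are within $S_i(s)$ of $\mathbb P_t^s$, so
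$$\begin{aligned}\|Q_i^1-P_t\|_i&\le\|Q_i^1-Q_i^s\|_i+\|Q_i^s-P_t^s\|_i+\|P_t^s-P_t\|_i\\&\le\big(b_i-S_i(r_i)\big)+2S_i(s)+\big(\beta_i-S_i(r_i^*)\big)\\&\le b_i+\beta_i+\max\{b_i,\beta_i\}\le3.2\,\beta_i .\end{aligned}$$
The third inequality holds because $s$ is one of $r_i$ and $r_i^*$.

By symmetry, we may assume that $r_1\le r_2$, so that $\hat P_t=Q_2^{r_1}$. The definition of the cost gives $\|\hat P_t-Q_2^1\|_2\le b_2$. A scenario satisfies the constraints of both families, so
$$\|\hat P_t-Q_1^1\|_1\le\|Q_2^{r_1}-Q_1^{r_1}\|_1+\|Q_1^{r_1}-Q_1^1\|_1\le2S_1(r_1)+\big(b_1-S_1(r_1)\big)\le2b_1 .$$
For both $i$, we obtain $\|\hat P_t-P_t\|_i\le2b_i+3.2\beta_i\le5.4\,\beta_i$. The claim follows since $5.4\sqrt2<8$. ∎

*Proof of Proposition 6.* Let $\mathcal K_i$ be the set of bets for family $i$. Give $[0,1]\times[-1,1]^{\mathcal Z}$ the product topology, in which it is compact and metrizable. By dominated convergence, $\varphi\mapsto P(\varphi)$ is continuous for every $P$. Thus $\mathcal K_i$ is compact. It is convex because it is defined by linear inequalities in $(a,\varphi)$.

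For a distribution $Q$, let $d=\|Q-\tilde P_i\|_i$. We claim that
$$\max_{(a,\varphi)\in\mathcal K_i}\Big[2\big(Q(\varphi)-\tilde P_i(\varphi)\big)-a^2\Big]=d^2 .$$
Indeed, the bracket is at most $2ad-a^2\le d^2$. The bets $(d,\pm df)$ with $f\in\mathcal F_i$ approach this value.

Define
$$G\big(Q;(a_i,\varphi_i)_{i\le k}\big)=\sum_i\lambda_i\Big[2\big(Q(\varphi_i)-\tilde P_i(\varphi_i)\big)-a_i^2\Big].$$
This function is concave and continuous on the compact convex set $\prod_i\mathcal K_i$. It is affine and continuous on the convex set of distributions, viewed in $\ell_1(\mathcal Z)$. Under these conditions, the minimax theorem of Sion (1958) gives
$$\max_{(a_i,\varphi_i)_i}\ \inf_Q\ G=\inf_Q\ \max_{(a_i,\varphi_i)_i}G=\inf_Q\sum_i\lambda_i\|Q-\tilde P_i\|_i^2\doteq v .$$
Choose bets that attain the maximum on the left, and let $Q$ be the point mass at $z$. Then
$$\sum_i\lambda_i\Big[2\big(\varphi_i(z)-\tilde P_i(\varphi_i)\big)-a_i^2\Big]\ge v\ge\sum_i\lambda_i\|\hat P-\tilde P_i\|_i^2-1 .$$
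Rearranging gives the statement. ∎

*Proof of Proposition 7.* Let $\eta=1/72$. Fix $i$ and $s$. Write $d=d_{i,s}$, $e=e_{i,s}$ and $g=g_{i,s}(Z_s)$, and let $(a,\varphi)$ be the bet of family $i$ at step $s$. The quantities $d,e,a,\varphi$ are determined by $Z_1,\dots,Z_{s-1}$.

Applying the definition of a bet to a point mass gives $|\varphi(z)-\tilde P_{i,s}(\varphi)|\le a$. Therefore
$$g\ge a^2-2a\ge-1,\qquad g^2\le(d+3a)^2\le2d^2+18a^2 .$$

We first bound the weights. Every factor $1+\eta g$ is positive, so every weight is at least 1. By Proposition 6, the sum of the weights grows by at most $k+\eta$ in each step. It therefore never exceeds $k+T(k+1)\le3kT$. The update rule then gives
$$\prod_{s=u}^t\big(1+\eta g_{i,s}(Z_s)\big)\le\lambda_{i,t+1}\le3kT .\tag{6}$$

Let $\mathbb E_s$ denote the expectation given $Z_1,\dots,Z_{s-1}$. By independence and the definition of a bet,
$$\mathbb E_s\,g\ge d^2+a^2-2ae\ge d^2+\tfrac12a^2-2e^2 .$$
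We have $(1+x)^{-1}\le1-x+2x^2$ for $x\ge-1/2$. Since $36\eta=1/2$, it follows that
$$\mathbb E_s\frac1{1+\eta g}\le1-\eta\big(d^2+\tfrac12a^2-2e^2\big)+\eta^2\big(4d^2+36a^2\big)\le\exp\Big(-\frac\eta2d^2+2\eta e^2\Big).$$
Hence, for fixed $i,u,t$, the positive random variable
$$\prod_{s=u}^t\frac{\exp\big(\frac\eta2d_{i,s}^2-2\eta e_{i,s}^2\big)}{1+\eta g_{i,s}(Z_s)}$$
has expectation at most 1. There are at most $kT^2$ such variables. By Markov's inequality and a union bound, all of them are at most $3kT^2/\delta$ with probability at least $1-\delta/3$. On this event, (6) gives
$$\frac\eta2\sum_{s=u}^td_{i,s}^2-2\eta\sum_{s=u}^te_{i,s}^2\le\ln\frac{9k^2T^3}{\delta}\le3\ell .$$
Multiplying by $2/\eta=144$ completes the proof. ∎

*Proof of Proposition 8.* Fix $i$ and $t$. Write $B=B_i(t)$, and let $r$ attain (2). Suppose that the window of length $q$ ending at $s$ is contained in the window of length $r$ ending at $t$. The triangle inequality gives $\Delta_i(s,q)\le2\Delta_i(t,r)$, so
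$$B_i(s)\le\sigma_i/\sqrt q+2\Delta_i(t,r).\tag{7}$$

We start with the first claim. If $r=1$, then $e_{i,t}\le1\le\sigma_i=B$. If $r\ge2$, then (7) with $s=t-1$ and $q=r-1$ gives $B_i(t-1)\le2B$. On $\mathcal E$, Proposition 5 yields
$$e_{i,t}\le8B_i(t-1)+\|P_{t-1}-P_t\|_i\le16B+\Delta_i(t,r)\le17B .$$

For the second claim, let $x=\sigma_i^2/B^2$ and $q=\lceil x/2\rceil$. Since $\sigma_i/\sqrt r\le B\le\sigma_i$, we have $1\le x\le r$. It follows that $q\le x$ and $2q-1\le r$. Thus (7) applies to every $s$ with $t-q<s\le t$, and it gives $B_i(s)\le(\sqrt2+2)B\le3.5B$. By Proposition 7 and the first claim,
$$\sum_{s=t-q+1}^td_{i,s}^2\le4q\,(17\cdot3.5)^2B^2+432\,\ell\le(14161+432)\,\sigma_i^2\le A\sigma_i^2 .$$
So every $u$ with $t-q<u\le t$ is counted in $m_i(t)$, and $m_i(t)\ge q\ge x/2$. ∎

*Proof of Theorem 9.* Condition on $\hat P_t$, and apply (1) to the published sample with $\gamma=e^{-2\ell}$. Except with probability $\delta/9$, for all $i$ and $t$, its empirical distribution is within $\sigma_i/\sqrt T\le B_i(t)$ of $\hat P_t$ in $\|\cdot\|_i$. It is then within $(R_i(t)+1)B_i(t)$ of $P_t$. The excess risk of an empirical risk minimizer is at most twice this distance. The claim follows from Theorem 1(a) and Minkowski's inequality. The total failure probability is at most $\delta/9+\delta/3+\delta/9\le\delta$. ∎

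*Proof of Theorem 10.* Let $w'$ be a point of the net within Euclidean distance $1/T$ of $w$. The loss is 1-Lipschitz in $w$, so $|L_w-L_{w'}|\le1/T$ everywhere. The estimation errors for $w$ and $w'$ therefore differ by at most $2/T$, and so do $B_w(t)$ and $B_{w'}(t)$. Since $\sigma\ge2$, we have $B_w(t)\ge2/T$, and hence $B_{w'}(t)\le2B_w(t)$. The absolute ratio for $w$ is thus at most $2R_{w'}(t)+1$. The claim follows from Theorem 1(a). ∎

### A.1 Lower Bound

We now prove Theorem 3. Let $K=2^L$. For $\theta\in\{K,\dots,2K-1\}$, define the statistics
$$V_K=x,\qquad V_{2K-1}=x+y,\qquad V_\theta=x+y\,\mathbf 1\{y\le\theta\}\quad\text{for }K<\theta<2K-1 .$$
They are pointwise non-decreasing in $\theta$. We use their $K$ threshold families, together with the threshold family of $y$.

Write $\theta=K+\sum_{j=1}^L\tau_j2^{L-j}$ with $\tau_j\in\{0,1\}$, and let
$$y_j=K+\sum_{l<j}\tau_l2^{L-l}+2^{L-j}.$$
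The value $y_j$ depends only on $\tau_1,\dots,\tau_{j-1}$, and $K<y_j<2K$. Moreover, $y_j\le\theta$ if and only if $\tau_j=1$. Hence, for every $\theta$, including the two extreme values,
$$V_\theta(x,0)=x,\qquad V_\theta(x,y_j)=x+\tau_jy_j .\tag{8}$$

Let $N=K\lceil10\sqrt n\rceil$. Let $W$ have the probability mass function
$$\pi(2K+v)=\frac{\min\{v,2N-v\}^2}{\Gamma}\quad\text{for }0\le v\le2N,\qquad\Gamma=\frac{2N^3+N}3 .$$
Divide the last $2Ln$ steps into $L$ consecutive blocks of length $2n$. The sequence indexed by $\theta$ is defined as follows.

- Before the first block, $P_t$ is the law of $(W,0)$.
- In block $j$, $P_t$ is the law of $(W-\tau_jy_j,\ y_j)$.

We call the last $n$ steps of each block *marked*. By (8), the statistic $V_\theta$ has law $\pi$ at every step, and $y$ is constant within each block. Every marked step $t$ is larger than $T/2$. Therefore, the benchmarks of the families of $V_\theta$ and $y$ satisfy
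$$B_\theta(t)\le\sigma\sqrt{2/T},\qquad B_y(t)\le\sigma/\sqrt n\qquad\text{for all marked }t.\tag{9}$$

For a distribution $Q$, let $\kappa_\theta(Q)=\sup_u|Q(V_\theta\le u)-\Pr(W\le u)|$. We say that $Q$ is *accurate for $(\theta,j)$* if
$$\kappa_\theta(Q)<\frac1{108\sqrt n}\qquad\text{and}\qquad\sup_u\big|Q(y\le u)-\mathbf 1\{y_j\le u\}\big|<\frac14 .$$
Suppose that $t$ is a marked step of block $j$ and that $\hat P_t$ is not accurate for $(\theta,j)$. By (9) and $108\sqrt2<160$, inequality (3) then holds for the family of $V_\theta$ or for the family of $y$.

**Lemma 11.** *Let $\theta<\theta'$ differ only in the bit $\tau_j$.*

*(a) No distribution is accurate for both $(\theta,j)$ and $(\theta',j)$.*

*(b) For $t$ in block $j$, the laws of $(Z_1,\dots,Z_t)$ under $\theta$ and $\theta'$ are at total variation distance at most $1/2$.*

*Proof.* (a) Suppose that $Q$ is accurate for both, so that $Q(y=y_j)>1/2$. Let $M=2K+2N$. Since $W\le M$, we have $Q(V_\theta>M)\le\kappa_\theta(Q)$. Consider the function
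$$\psi=\sum_{u=0}^{M+2K-1}\big(\mathbf 1\{V_\theta\le u\}-\mathbf 1\{V_{\theta'}\le u\}\big).$$
It is non-negative because $V_\theta\le V_{\theta'}$. By (8), it equals $y_j\ge K$ on the set $\{y=y_j,\ V_\theta\le M\}$. Each of its terms has expectation at most $\kappa_\theta(Q)+\kappa_{\theta'}(Q)$ under $Q$. Thus
$$K\big(\tfrac12-\kappa_\theta(Q)\big)\le Q(\psi)\le(M+2K)\big(\kappa_\theta(Q)+\kappa_{\theta'}(Q)\big).$$
Since $M+3K=5K+2N\le27K\sqrt n$, we get $\kappa_\theta(Q)+\kappa_{\theta'}(Q)\ge1/(54\sqrt n)$. This contradicts the accuracy of $Q$.

(b) Let $H^2(P,Q)=\sum_z\big(\sqrt{P(z)}-\sqrt{Q(z)}\big)^2$. We use three standard facts: $H$ is a metric, $H$ bounds the total variation distance, and $H^2$ is subadditive over product distributions (Tsybakov, 2009).

The sequence $\sqrt\pi$ has $2N$ non-zero increments, each of size $\Gamma^{-1/2}$. So a unit shift of $\pi$ has $H^2=2N/\Gamma\le3/N^2$. By the triangle inequality, a shift by $y_j<2K$ has
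$$H^2\le\frac{12K^2}{N^2}\le\frac{12}{100\,n}.$$
The two sequences agree before block $j$. Up to step $t$, they differ in at most $2n$ coordinates, each by such a shift. The two laws therefore satisfy $H^2\le0.24<1/4$. ∎

*Proof of Theorem 3.* Fix an estimator and a marked step $t$ in block $j$. Pair the values of $\theta$ by flipping $\tau_j$. By Lemma 11, every pair satisfies
$$\Pr_\theta\big(\hat P_t\text{ is not accurate for }(\theta,j)\big)+\Pr_{\theta'}\big(\hat P_t\text{ is not accurate for }(\theta',j)\big)\ge\tfrac12 .$$
For a uniformly random $\theta$, the output at each marked step is thus inaccurate with probability at least $1/4$. Since step $T$ is marked, this proves the claim about $t=T$.

Let $F\in[0,1]$ be the fraction of the $Ln$ marked steps at which the output is inaccurate. By averaging, some $\theta$ has $\mathbb E_\theta F\ge1/4$. For this $\theta$,
$$\Pr_\theta(F\ge1/8)\ge\frac{1/4-1/8}{1-1/8}=\frac17 .$$
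At each inaccurate step, (3) holds for the family of $V_\theta$ or for the family of $y$. When $F\ge1/8$, one of these two families satisfies (3) on at least $Ln/16$ steps. ∎

## Appendix B: Reweighting the Sample Is Not Enough

Algorithm 1 may give mass to points that were never observed. This cannot be avoided.

**Proposition 12.** *Consider the threshold families of $x$ and $y$ on $\mathbb N^2$, with $\sigma_1=\sigma_2=\sigma$. There is a sequence $P_1,\dots,P_T$ such that, almost surely, every distribution $\hat P_T$ supported on $\{Z_1,\dots,Z_T\}$ has*
$$\max_{i=1,2}R_i(T)\ge\frac{T^{1/6}}{16\,\sigma}.$$

*Proof.* Let $n=\lceil T^{1/3}\rceil$. At every step, let $x$ be uniform on $\{1,\dots,4n\}$. Let $y=1$ in the last $n$ steps, and $y=0$ before them. At step $T$, the benchmark is $\sigma/\sqrt T$ for $x$ and at most $\sigma/\sqrt n$ for $y$.

If $\hat P_T(y=1)\le1/2$, the ratio for $y$ is at least $\sqrt n/(2\sigma)$. Otherwise, one of the last $n$ sample points has mass larger than $1/(2n)$. Its value of $x$ has probability $1/(4n)$ under $P_T$. The Kolmogorov error for $x$ is then at least $1/(8n)$, and the ratio is at least $\sqrt T/(8n\sigma)$. Since $T^{1/3}\le n\le2T^{1/3}$, the claim holds in both cases. ∎
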